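# A CONVEX POTENTIAL ON HILBERT SPACE FOR WHICH NESTEROV'S EQUATION HAS NO SOLUTION FROM GENERIC STARTING POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the second-order dynamics that model accelerated convex minimization have trajectories when no Hessian-driven correction term is present. On every infinite-dimensional real Hilbert space, we construct a strongly convex $C^1$ potential for which Nesterov's equation, the heavy ball equation and the undamped equation, started at rest from a Baire-generic point, have no solution on any time interval. The result is sharp in two respects. First, such a potential exists with a gradient of prescribed concave modulus of continuity $\omega$ at small distances if and only if $\int_0^1 (r\omega(r))^{-1/2}dr<\infty$. Second, for every continuous convex potential, differentiable or not, we prove local existence and uniqueness from a dense set of starting points. For our potential and generic starting points, accelerated proximal algorithms have no uniform continuous-time limit as the step size vanishes.

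**Keywords.** Convex minimization; Differential inclusion; Hessian-driven damping; Inertial dynamics; Nesterov-type algorithm; Peano's theorem.

**2020 Mathematics Subject Classification.** 34G20, 34G25, 37N40, 90C25.

## 1. INTRODUCTION

This paper concerns the existence of trajectories for the continuous models of accelerated methods in convex minimization. We work in a real Hilbert space $H$ and consider the Cauchy problem at rest

$$\ddot x(t)+\gamma(t)\dot x(t)+\partial\Theta(x(t))\ni0,\qquad x(0)=x_0,\quad \dot x(0)=0, \tag{1.1}$$

under the following conditions:

$$\Theta:H\to\mathbb R\ \text{ is convex and continuous,} \tag{1.2}$$

$$\gamma:(0,\infty)\to[0,\infty)\ \text{ is continuous.} \tag{1.3}$$

The choice $\gamma(t)=\alpha/t$ gives Nesterov's equation [3, 17]. A positive constant $\gamma$ gives the heavy ball equation, and $\gamma=0$ gives Newton's equation.

**Remark 1.1.** A *solution on $[0,T]$* is a curve $x\in C^1([0,T];H)$, with $\dot x$ locally absolutely continuous on $(0,T]$, that has the prescribed initial values and satisfies the inclusion almost everywhere. Put $\Gamma(t)=\exp\int_1^t\gamma$, a positive nondecreasing function. Since $\partial\Theta$ is bounded on compact sets, (1.1) amounts to $x(0)=x_0$ and

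$$\dot x(t)=-\int_0^t\frac{\Gamma(\tau)}{\Gamma(t)}\,\xi(\tau)\,d\tau,\qquad \xi\in L^\infty(0,T;H),\quad \xi(\tau)\in\partial\Theta(x(\tau))\ \text{a.e.} \tag{1.4}$$

When $\Theta$ is $C^1$, a continuous distributional solution is $C^2$ for $t>0$. Allowing shocks or measure-valued accelerations would therefore not affect our negative results.

We write $D_T(\Theta,\gamma)$ for the set of points $x_0$ from which (1.1) has a solution on $[0,T]$.

Weng-Law and Maingé [18] derive their fast algorithm CRIPGA from a corrected version of (1.1), which contains a time derivative of the subgradient. Such terms make the dynamics solvable for arbitrary convex potentials. For (1.1) itself, existence is classical in finite dimension or for a Lipschitz gradient. Convexity alone is enough for the first-order flow $\dot x+\partial\Theta(x)\ni0$, so one may ask whether it is enough for (1.1). To our knowledge, this question has remained unanswered since the finite-dimensional theorem of Schatzman [14].

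We show that the answer is negative, and we determine how badly existence can fail. Call *modulus* a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The relevant condition is

$$\int_0^1\frac{dr}{\sqrt{r\,\omega(r)}}<\infty. \tag{1.5}$$

If $\dim H=\infty$ and (1.5) holds, we construct a strongly convex potential $\Theta=\frac12\|\cdot\|^2+W$, where $\nabla W$ has modulus $\omega$, such that $D_T(\Theta,\gamma)$ is nowhere dense for every $\gamma$ and every $T>0$ (Theorem 5.1). Thus no trajectory issues from a generic point, even for a short time. From such points, CRIPGA with the parameters of Section 2.3 has no uniform continuous-time limit (Corollary 5.2).

If (1.5) fails, a gradient with modulus $\omega$ gives a unique global solution from every point (Proposition 5.4). For $\omega(r)=r\log^q(1/r)$ near $0$, the threshold is $q=2$. In particular, the counterexample can have a gradient that is locally Hölder continuous of every exponent below $1$.

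Finally, convexity does prevent non-existence on a whole open set. Under (1.2)-(1.3) alone, problem (1.1) has a unique local solution for a dense set of starting points (Theorem 5.5).

The paper is organized as follows. Section 2 reviews related work and links (1.1) with CRIPGA. Section 3 studies two model systems driven by brief convex impulses. Section 4 assembles them into a trap, through which the trajectories from an open set cannot be continued. Section 5 contains the main results.

**Remark 1.2.** Dots denote derivatives in $t$, and $C$ denotes a constant that may change from line to line. We will use the following consequence of concavity and monotonicity:

$$\min\{d,r\}\le\frac{r}{\omega(r)}\,\omega(d)\qquad(d\ge0,\ r>0). \tag{1.6}$$

## 2. CONNECTION WITH THE STATE OF THE ART AND WITH INERTIAL ALGORITHMS

### 2.1. Known results on inertial dynamics

For a Lipschitz gradient, Nesterov's equation is well posed by Su-Boyd-Candès [17]. Attouch-Chbani-Peypouquet-Redont [3] develop its asymptotic theory for convex $C^1$ potentials on Hilbert spaces, along a trajectory that is assumed to exist. In finite dimension, Schatzman [14] constructs solutions with shocks for lower semicontinuous convex potentials, and Apidopoulos-Aujol-Dossal [1] treat vanishing damping. Both arguments use compactness. The recent examples in [16, 21] concern the long-time behaviour of existing trajectories.

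With Hessian-driven damping, the dynamics can be rewritten as a first-order system to which monotone operator theory [6] applies. This gives trajectories in Hilbert spaces for nonsmooth convex potentials. See Attouch-Maingé-Redont [4], Attouch-Peypouquet-Redont [5] and Maingé-Weng-Law [12]. By Theorem 5.1, this property is lost when the correction term is removed.

### 2.2. Links with differential equations in infinite dimension

Peano's theorem fails in Hilbert space (Yorke [20]) and in every infinite-dimensional Banach space (Godunov [9]). Shkarin [15] showed that the first-order Osgood condition is sharp for existence in a class of spaces that includes $\ell^2$. Hájek-Johanis [10] constructed autonomous fields with no solutions at all. On the other hand, existence holds for a generic vector field (Lasota-Yorke [11]). These works impose neither a gradient structure nor convexity.

Our construction borrows several ideas. The "barrier" of Section 4 follows the principle of Godunov's example, in which a forcing is switched off once the solution has left zero. Its logic is that of Yablo's paradox [19]. Amplification by alternating flat and curved regions was used for Nesterov's algorithm by Attia-Koren [2]. Passing velocity along infinitely many particles at rest appears in [13], and countably many counterexamples are combined in [10]. The variational approach to Theorem 5.5 is inspired by Ekeland [8].

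The main new ingredient is a convex "funnel", which leads an *open* set of starting points into the barrier.

### 2.3. Continuous limits of CRIPGA

Fix $\kappa\in(0,2)$, $\varepsilon\in[0,1)$ and $e_*,\nu_0>0$. Put $\nu_n=n+\nu_0$ and $\theta_n=\frac{\nu_n-(1-\kappa)\nu_{n+1}}{e_*+\nu_{n+1}}$. The purely proximal form of CRIPGA [18], with constant correction coefficient and $z_{-1}=y_0=x_0$, reads

$$\begin{aligned}
z_n&=x_n-\theta_n(y_n-x_n)-\varepsilon(x_n-z_{n-1}),\\
x_{n+1}&=\operatorname{prox}_{\mu\Theta}(z_n),\qquad y_{n+1}=(1-\kappa)y_n+\kappa x_n.
\end{aligned} \tag{2.1}$$

For $\kappa=1$ and $\varepsilon=0$, this is the proximal algorithm with Nesterov-type momentum. Set

$$h=\sqrt{\kappa(1-\varepsilon)\mu},\qquad \alpha=1+\kappa e_*,\qquad x^\mu(t)=x_{\lfloor t/h\rfloor}.$$

**Proposition 2.1.** *Let $\Theta$ be convex and $C^1$, with $\nabla\Theta$ bounded on bounded sets. If $x^\mu\to x$ uniformly on $[0,T]$ along a sequence $\mu\to0$, then $x$ solves (1.1) on $[0,T]$ with $\gamma(t)=\alpha/t$.*

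*Proof.* Put $\xi_0=0$ and $\xi_n=\nabla\Theta(x_n)$ for $n\ge1$, so that $z_{n-1}-x_n=\mu\xi_n$. Let $v_n=(y_{n+1}-y_n)/h=\kappa(x_n-y_n)/h$. Then (2.1) gives $v_0=0$ and

$$v_{n+1}=a_nv_n-hG_n,\qquad a_n=1-\frac{\alpha}{e_*+\nu_{n+1}}\in[-1,1],\qquad G_n=\frac{\xi_{n+1}-\varepsilon\xi_n}{1-\varepsilon}.$$

Hence $v_n=-h\sum_{i<n}a_{i+1}\cdots a_{n-1}G_i$. For $nh\le T$ the points $x_n$ are uniformly bounded, and therefore so are $\xi_n$ and $v_n$. Thus $x_n-y_n=O(h)$, and the affine interpolants of $(y_n)$ are equi-Lipschitz and converge uniformly to $x$.

If $ih\to\tau$ and $nh\to t$ with $0<\tau<t$, then $a_{i+1}\cdots a_{n-1}\to(\tau/t)^\alpha$ and $G_i\to\nabla\Theta(x(\tau))$. Dominated convergence, applied first to $v_n$ and then to $y_n=x_0+h\sum_{i<n}v_i$, yields (1.4) with $\Gamma(t)=t^\alpha$. □

## 3. A GENERAL FRAMEWORK: PASSAGES THROUGH CONVEX IMPULSES

### 3.1. Two model potentials

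Put $\Lambda=1000$ and fix two $C^\infty$ convex functions on $\mathbb R$:

- an even function $N$, constant near $0$, with $N(\rho)=|\rho|$ for $|\rho|\ge1/2$;
- a nondecreasing function $\Psi$, with $\Psi''$ compactly supported and $\Psi'(\rho)=\rho$ on $[1,2\Lambda]$.

For a real Hilbert space $E$ and $u=(w,\zeta)\in E\times\mathbb R$, define

$$\begin{aligned}
g_1(u)&=\Psi\big(N(\|w\|)+\zeta+1\big),\qquad g_2(u)=\Psi\big(N(\|w\|)-\zeta-1\big),\\
g_3(u)&=\Lambda\Big(N(\|w\|)+\zeta+N\big(N(\|w\|)-\zeta-2\big)\Big).
\end{aligned}$$

These functions are smooth and convex. For $g_3$, note that $(A,\zeta)\mapsto A+\zeta+N(A-\zeta-2)$ is convex and nondecreasing in $A$. Their gradients and Hessians are bounded independently of $E$. Moreover,

$$\nabla_wg_i(u)=k_i(u)\,w\quad\text{for a continuous real function }k_i. \tag{3.1}$$

With $q=\frac12\big(1+N'(N(\|w\|)-\zeta-2)\big)\in[0,1]$, we have

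$$\nabla g_3(u)=2\Lambda\Big(qN'(\|w\|)\frac{w}{\|w\|},\ 1-q\Big).$$

If $\zeta=0$, then either $\|w\|\le1/2$ and $q=0$, or $N'(\|w\|)=1$. If $\|w\|\ge3$ and $|\zeta|\le1/2$, then $q=1$. Consequently,

$$\|\nabla g_3\|\le2\Lambda,\qquad \|\nabla g_3(w,0)\|\ge\sqrt2\,\Lambda\quad\text{for every }w, \tag{3.2}$$

$$\partial_\zeta g_3(w,\zeta)=0\quad\text{if }\|w\|\ge3\text{ and }|\zeta|\le1/2. \tag{3.3}$$

Given $\eta\in(0,1/2)$, choose a smooth $\beta\ge0$ with support in $(0,\eta)$ and integral $1$. Set

$$V^-(\sigma,u)=\beta(\sigma)g_1(u)+\beta(\sigma-1)g_2(u),\qquad V^+(\sigma,u)=\beta(\sigma)g_3(u).$$

A *passage through $V^\pm$* is a $C^1$ curve $(u,p):[0,3]\to(E\times\mathbb R)^2$, with $p=(p_w,p_\zeta)$, such that

$$u'=\vartheta p,\qquad p'=-\vartheta\,\nabla_uV^\pm(\sigma,u)-ap-bu. \tag{3.4}$$

Here $\vartheta,a,b$ are any continuous real functions of $\sigma$ with $|\vartheta-1|,|a|,|b|\le\eta$.

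The first potential reduces a radial displacement by a factor close to $\Lambda$ and transfers velocity errors to the coordinate $\zeta$. The second always produces a large displacement, but it moves $\zeta$ only when the incoming displacement is small.

**Lemma 3.1.** *There is $\eta\in(0,1/2)$, independent of $E$, with the following properties.*

**(i)** *Let $d\in E$ be a unit vector. Suppose that a passage through $V^-$ satisfies $w(0)=\rho_0d$, $p_w(0)=\pi_0d$ and*

$$|\rho_0-\Lambda|\le\Lambda/2,\qquad|\pi_0|\le1/4,\qquad|\zeta(0)|,\ |p_\zeta(0)|\le\eta.$$

*Then $w(3)=-\rho_1d$ and $p_w(3)=-\pi_1d$, with $|\rho_1-1|\le1/3$ and $|\pi_1|\le1/(20\Lambda)$.*

**(ii)** *Suppose that a passage through $V^+$ satisfies $\|u(0)\|,\|p(0)\|\le20$ and $\zeta(0)=p_\zeta(0)=0$. Then $\|u(3)\|\ge4\Lambda$. If also $\|u(0)\|\ge4$, then $\zeta\equiv p_\zeta\equiv0$.*

### 3.2. Proof of Lemma 3.1

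The gradients of the $g_i$ are bounded and $\int\beta=1$. By Gronwall's inequality, the passages under consideration are bounded independently of $\eta$ and $E$.

Let $k\in\{0,1,2\}$, and let $g$ be the function acting on $[k,k+\eta]$, with $g=0$ if there is none. On that interval, $u=u(k)+O(\eta)$. On $[k+\eta,k+1]$, we have $p'=O(\eta)$ and $u'=p+O(\eta)$. Since $\nabla g$ is Lipschitz,

$$p(k+1)=p(k)-\nabla g(u(k))+O(\eta),\qquad u(k+1)=u(k)+p(k+1)+O(\eta). \tag{3.5}$$

Let us prove **(i)**. By (3.1), the component of $(w,p_w)$ orthogonal to $d$ solves a homogeneous linear system with zero data, so it vanishes. We may thus identify $\mathbb Rd\times\mathbb R$ with $\mathbb R^2$. Up to errors $O(\eta)$, (3.5) gives successively

$$\nabla g_1(u(0))=(\rho_0+1)(1,1),\qquad p(1)=(\pi_0-\rho_0-1,\ -\rho_0-1),$$

$$u(1)=(\pi_0-1,\ -\rho_0-1),\qquad \nabla g_2(u(1))=-(\rho_0+1-\pi_0)(1,1).$$

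Hence the first components of $p(2)$ and $p(3)$ are $O(\eta)$. It follows that $\pi_1=O(\eta)$ and $\rho_1=1-\pi_0+O(\eta)$, which proves (i) for small $\eta$.

Let us prove **(ii)**. By (3.5),

$$u(3)=u(0)+3p(0)-3\nabla g_3(u(0))+O(\eta).$$

So (3.2) gives $\|u(3)\|\ge3\sqrt2\Lambda-80-O(\eta)\ge4\Lambda$ for small $\eta$. If $\|w(0)\|\ge4$ and $\eta$ is small, then $\|w\|\ge3$ and $|\zeta|\le1/2$ on $[0,\eta]$. By (3.3), $\partial_\zeta V^+$ vanishes along the passage. Thus $(\zeta,p_\zeta)$ solves a homogeneous linear system with zero data. □

From now on, $\eta$ and $\beta$ are fixed.

## 4. PRELIMINARY NON-EXISTENCE ANALYSIS

### 4.1. Construction of a trap

Let $\omega$ satisfy (1.5). Put $r_j=\Lambda^{-j}$ and $\lambda_j=\sqrt{r_j/\omega(r_j)}$ for $j\ge0$. The part of the integral (1.5) over $[r_{j+1},r_j]$ is at least $(1-\Lambda^{-1})\lambda_j$, so $\sum\lambda_j<\infty$.

Choose a summable positive sequence $(\lambda_j')$ with $\lambda_j'/\lambda_j\to\infty$, and put $\ell_j=\sum_{i\ge0}2^{-|i-j|}\lambda_i'$. Then

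$$\sum_j\ell_j<\infty,\qquad\frac{\lambda_j}{\ell_j}\to0,\qquad\frac12\le\frac{\ell_{j+1}}{\ell_j}\le2,\qquad\epsilon_j:=\frac{r_j}{\ell_j^4}\le C\Big(\frac{16}\Lambda\Big)^j. \tag{4.1}$$

Let $Y$ be a Hilbert space with orthonormal basis $\{e_j^-,e_j^+:j\ge0\}$. Define

$$Z=\overline{\operatorname{span}}\{e_i^+:i\ge0\},\qquad E_j^+=\overline{\operatorname{span}}\{e_i^+:i>j\},\qquad E_j^-=Z\oplus\overline{\operatorname{span}}\{e_i^-:i>j\}.$$

Let $P_j^\pm$ be the orthogonal projection onto $E_j^\pm$. For $j\ge1$, we have $E_{j-1}^\pm=E_j^\pm\oplus\mathbb Re_j^\pm$. We denote by $V_j^\pm$ the potential $V^\pm$ on this space, with $E=E_j^\pm$.

We work in $X=\mathbb R\times Y$ and write $x=(s,y)$. The coordinate $s$ will serve as a clock. Given an integer $m\ge1$, put

$$c=-\frac1m,\qquad v=\frac1{m^2},\qquad L_j=3v\sum_{i\ge j}\ell_i,\qquad s_j^-=c-L_j,\qquad s_j^+=c+L_{j+1}.$$

We call the slab $s_j^\pm\le s\le s_j^\pm+3v\ell_j$ *stage $(j,\pm)$*. Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For an integer $J\ge1$, define

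$$\phi_j^\pm(s,y)=\chi(\|y\|)\,\frac{r_j^2}{\ell_j^2}\,V_j^\pm\Big(\frac{s-s_j^\pm}{v\ell_j},\frac{P_{j-1}^\pm y}{r_j}\Big),\qquad W_{m,J}=\sum_{j\ge J}(\phi_j^-+\phi_j^+). \tag{4.2}$$

Each term is supported in the interior of its own stage. As $s$ increases, it first crosses the stages $(J,-),(J+1,-),\dots$, which form the *funnel*. It then passes the value $c$ and crosses $\dots,(J+1,+),(J,+)$, which form the *barrier*.

Given $\gamma$, let $\psi$ be the solution of $\ddot\psi+\gamma\dot\psi+\psi=0$ with $\psi(0)=1$ and $\dot\psi(0)=0$. It is obtained by Picard iteration in (1.4).

**Lemma 4.1.** *Fix $m\ge1$.*

**(a)** *The function $W=W_{m,J}$ is $C^1$. There are numbers $\delta_{m,J}$, tending to $0$ as $J\to\infty$, such that $W+\frac12\delta_{m,J}\|\cdot\|^2$ is convex and*

$$|W|\le\delta_{m,J},\qquad\|\nabla W\|\le\delta_{m,J},\qquad\|\nabla W(x)-\nabla W(x')\|\le\delta_{m,J}\,\omega(\|x-x'\|).$$

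**(b)** *Let $\gamma$ satisfy (1.3), and suppose that $0<t_0<T$ and*

$$\psi(t_0)\ge\tfrac12,\qquad\dot\psi<0\ \text{on }(0,t_0],\qquad\dot\psi(t_0)=-\psi(t_0)/m. \tag{4.3}$$

*Then, for every sufficiently large $J$, the ball of radius $3/m$ about $0$ in $X$ contains a nonempty open set disjoint from $D_T\big(\frac12\|\cdot\|^2+W_{m,J},\gamma\big)$.*

### 4.2. Proof of Lemma 4.1(a)

Constants may depend on $m$ and $\omega$, but not on $j$. For $\|y\|\le2$, the function $V_j^\pm$ and its first two $\sigma$-derivatives, evaluated as in (4.2), are bounded by $C/r_j$. The derivatives $\nabla_uV_j^\pm$, $\partial_\sigma\nabla_uV_j^\pm$ and $\nabla_u^2V_j^\pm$ are bounded by $C$. Write $\nabla\phi_j^\pm=G+R$, where

$$G=\big(0,\ \chi\,r_j\ell_j^{-2}\nabla_uV_j^\pm\big)$$

and $R$ collects the derivatives falling on $s$ or on the cutoff. The above bounds give

$$|\phi_j^\pm|+\|R\|+\|DR\|\le C\epsilon_j,\qquad\|G\|\le Cr_j\ell_j^{-2}\le C\epsilon_j.$$

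Up to an error $O(\epsilon_j)$, the operator $DG$ equals $\chi\ell_j^{-2}\nabla_u^2V_j^\pm$, extended by zero on the orthogonal complement of $E_{j-1}^\pm$. This last operator is positive semidefinite, with norm at most $C\ell_j^{-2}$. Therefore $\nabla^2\phi_j^\pm\ge-C\epsilon_j\,\mathrm{Id}$. For $d=\|x-x'\|$, we also obtain from (1.6)

$$\begin{aligned}
\|\nabla\phi_j^\pm(x)-\nabla\phi_j^\pm(x')\|&\le C\ell_j^{-2}\min\{d,r_j\}+C\epsilon_j\min\{d,1\}\\
&\le C\big(\lambda_j^2\ell_j^{-2}+\epsilon_j\big)\,\omega(d).
\end{aligned}$$

The series (4.2) and its gradient series converge uniformly, so $W$ is $C^1$. The supports are disjoint, so at most two terms contribute to $\nabla W(x)-\nabla W(x')$. All assertions follow with

$$\delta_{m,J}=C\Big(\sum_{j\ge J}\epsilon_j+\sup_{j\ge J}\lambda_j^2\ell_j^{-2}\Big),$$

which tends to $0$ by (4.1). □

### 4.3. Proof of Lemma 4.1(b)

Put $s_*=c/\psi(t_0)$ and

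$$U_J=\Big\{(s_0,y_0):\ |s_0-s_*|<r_J,\quad\Big\|\frac{\psi(t_0)}{r_{J-1}}\,y_0-e_0^+\Big\|<\frac\eta{4\Lambda}\Big\}.$$

This set is nonempty and open. Since $|s_*|\le2/m$, it lies in the required ball for large $J$. Suppose that $x=(s,y)$ is a solution on $[0,T]$ with $x_0\in U_J$. We reach a contradiction in the three steps **(b1)**-**(b3)**. All requirements on $J$ are independent of $x_0$ and of the solution.

**(b1) Each stage is a passage.** The function $\bar s=s_*\psi$ is strictly increasing on $[0,t_0]$, with $\bar s(t_0)=c$ and $\dot{\bar s}(t_0)=v$. Choose $I=[t_-,t_+]\subset(0,T)$, with $t_0$ in its interior, on which

$$|v/\dot{\bar s}-1|\le\eta/2,\qquad|\psi/\psi(t_0)-1|\le1/3.$$

By (1.4) and Gronwall's inequality, $\|x-\psi x_0\|_{C^1([0,T])}\le C\delta_{m,J}$. Thus $x$ tends to $(\bar s,0)$ in $C^1$ as $J\to\infty$, uniformly over the solutions considered. For large $J$, we therefore have $\|y\|<1$ on $[0,T]$ and

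$$s<c-L_J\ \text{on }[0,t_-],\qquad s(t_+)>c+L_J,\qquad|v/\dot s-1|\le\eta\ \text{on }I.$$

So the cutoff is inactive, and the clock crosses each stage exactly once during $I$.

On stage $(j,\pm)$, take $\sigma=(s-s_j^\pm)/(v\ell_j)$ as the independent variable, and put

$$u=P_{j-1}^\pm y/r_j,\qquad p=\ell_jP_{j-1}^\pm\dot y/r_j,\qquad\vartheta=v/\dot s. \tag{4.4}$$

Since $dt/d\sigma=\vartheta\ell_j$, the equation of motion gives (3.4) with $a=\vartheta\ell_j\gamma$ and $b=\vartheta\ell_j^2$. The damping is bounded on $I$, so $|a|,|b|\le\eta$ for large $J$. Hence $(u,p)$ is a passage through $V_j^\pm$.

**(b2) The funnel brings the $Z$-component to rest at zero.** Put $k=\psi(t_0)y_0/r_{J-1}$ and $n_j=\|P_j^-k\|$. Since $e_0^+\in E_j^-$, the definition of $U_J$ gives

$$|n_j-1|\le\frac\eta{4\Lambda},\qquad|\langle k,e_j^-\rangle|\le\frac\eta{4\Lambda}. \tag{4.5}$$

We claim that, at the entrance of each stage $(j,-)$ with $j\ge J$,

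$$u(0)=(-1)^{j-J}A_jP_{j-1}^-k,\qquad p(0)=(-1)^{j-J}B_jP_{j-1}^-k, \tag{4.6}$$

for real numbers satisfying $|A_j-\Lambda|\le2\Lambda/5$ and $|B_j|\le1/5$.

Up to the time $t'\in I$ at which stage $(J,-)$ begins, we have $\nabla W_{m,J}(x)=0$, and so $y=\psi y_0$. Thus (4.6) holds for $j=J$ with

$$A_J=\Lambda\psi(t')/\psi(t_0),\qquad B_J=\Lambda\ell_J\dot\psi(t')/\psi(t_0),$$

and the required bounds hold for large $J$.

Assume the claim for $j$. By (4.5), Lemma 3.1(i) applies with

$$d=(-1)^{j-J}P_j^-k/n_j,\qquad\rho_0=A_jn_j,\qquad\pi_0=B_jn_j.$$

By (4.4), the entrance data of the next stage are $\Lambda w(3)$ and $\Lambda(\ell_{j+1}/\ell_j)p_w(3)$. They have the form (4.6) with

$$A_{j+1}=\frac{\Lambda\rho_1}{n_j},\qquad B_{j+1}=\frac{\Lambda\ell_{j+1}\pi_1}{\ell_jn_j}.$$

The bounds on $\rho_1$ and $\pi_1$, together with (4.1) and (4.5), complete the induction.

Let $z$ be the projection of $y$ onto $Z$, and let $t_*\in I$ be the time at which $s=c$. At the entrance of stage $(j,-)$, (4.6) gives $\|z\|\le2\Lambda r_j$ and $\|\dot z\|\le r_j/\ell_j$. These entrance times tend to $t_*$, so

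$$z(t_*)=\dot z(t_*)=0. \tag{4.7}$$

**(b3) The barrier cannot be crossed.** From $t_*$ to the end of stage $(J,+)$, we have

$$\ddot z+\gamma\dot z+z=F,$$

where $F=-r_i\ell_i^{-2}\nabla_uV_i^+\in E_{i-1}^+$ during stage $(i,+)$. Since $\vartheta\le3/2$, this stage lasts at most $9\ell_i/2$. By (3.2), the time integral of $\|F\|$ over it is at most $3\Lambda r_i/\ell_i$.

The inequality $\frac d{dt}(\|z\|^2+\|\dot z\|^2)\le2\|F\|\|\dot z\|$ and (4.7) give $\|\dot z(t)\|\le\int_{t_*}^t\|F\|$. Also $r_{i+1}/\ell_{i+1}\le(2/\Lambda)r_i/\ell_i$. Hence $\|\dot z\|\le4\Lambda r_i/\ell_i$ throughout stage $(i,+)$, and $z$ moves by at most $18\Lambda r_i$ during that stage.

The stages between $t_*$ and stage $(j,+)$ are those with $i>j$. At the entrance of stage $(j,+)$, we thus have

$$\|\dot z\|\le8r_j/\ell_j,\qquad\|z\|\le18\Lambda\sum_{i>j}r_i\le19r_j.$$

Moreover, $F$ takes values in $E_j^+$ from $t_*$ to this entrance. By (4.7), so do $z$ and $\dot z$. Therefore $\zeta(0)=p_\zeta(0)=0$, and Lemma 3.1(ii) applies to every stage of the barrier. Its first assertion gives

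$$\|P_{j-1}^+y\|\ge4\Lambda r_j\quad\text{at the exit of stage }(j,+),\qquad j\ge J. \tag{4.8}$$

Fix $j\ge J$. The exit of stage $(j+1,+)$ is the entrance of stage $(j,+)$. So (4.8), applied to $j+1$, shows that $\|u(0)\|\ge4$ in stage $(j,+)$. By the second assertion of Lemma 3.1(ii), the coordinate $\langle y,e_j^+\rangle$ and its derivative vanish at the exit of this stage.

Only finitely many stages $(i,+)$ remain, namely those with $J\le i<j$. In each of them, $e_j^+$ belongs to $E_i^+$. By (3.1), the coordinate $\langle y,e_j^+\rangle$ then solves a homogeneous linear equation with continuous coefficients, so it remains zero.

This holds for every $j\ge J$. Consequently $P_{J-1}^+y=0$ at the exit of stage $(J,+)$, which contradicts (4.8). □

## 5. MAIN NON-EXISTENCE AND EXISTENCE RESULTS

### 5.1. Generic non-existence

We can now state the main result.

**Theorem 5.1.** *Let $H$ be infinite-dimensional, let $\omega$ be a modulus satisfying (1.5), and let $\delta\in(0,1)$. There is $W\in C^1(H)$ with*

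$$|W|\le\delta,\qquad\|\nabla W\|\le\delta,\qquad\|\nabla W(x)-\nabla W(x')\|\le\delta\,\omega(\|x-x'\|),$$

*such that $\Theta=\frac12\|\cdot\|^2+W$ is strongly convex and $D_T(\Theta,\gamma)$ is nowhere dense for every $\gamma$ satisfying (1.3) and every $T>0$.*

*In particular, for each such $\gamma$, there is a dense $G_\delta$ set of starting points from which (1.1) has no solution on any interval $[0,T]$.*

*Proof.* Choose mutually orthogonal closed subspaces $X_1,X_2,\dots$ of $H$, each identified isometrically with $X$. Let $\Pi_n$ be the orthogonal projection onto $X_n$. Let $(m_n)$ take every positive integer value infinitely often, and choose $J_n\ge n$ with $\delta_{m_n,J_n}\le2^{-n}\delta$. Set

$$W(x)=\sum_{n\ge1}W_{m_n,J_n}(\Pi_nx).$$

By Lemma 4.1(a), $W$ is $C^1$, it satisfies the stated bounds, and $\Theta$ is $(1-\delta)$-strongly convex. If $x$ solves (1.1), then $\Pi_nx$ solves the same problem in $X_n$ for the potential $\frac12\|\cdot\|^2+W_{m_n,J_n}$.

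Fix $\gamma$, $T$ and an open ball $B(\bar x,\varrho)$. Choose $t_1\in(0,T)$ with $\psi\ge1/2$ on $[0,t_1]$. By (1.4), $\dot\psi<0$ on $(0,t_1]$. The continuous function $-\dot\psi/\psi$ vanishes at $0$ and is positive at $t_1$. Hence, for every large $m$, some $t_0\in(0,t_1]$ satisfies (4.3). Fix such an $m$ with $3/m<\varrho/2$.

Now take $n$ with $m_n=m$, so large that $\|\Pi_n\bar x\|<\varrho/2$ and that Lemma 4.1(b) applies to $J_n$. Let $U\subset X_n$ be the open set it provides. The open set $\Pi_n^{-1}(U)$ is disjoint from $D_T(\Theta,\gamma)$. It meets $B(\bar x,\varrho)$, since it contains $\bar x-\Pi_n\bar x+U$. Thus $D_T(\Theta,\gamma)$ is nowhere dense.

The last assertion follows by applying Baire's theorem to the closures of the sets $D_{1/k}(\Theta,\gamma)$, $k\ge1$. □

**Corollary 5.2.** *Let $\Theta$ be given by Theorem 5.1, and fix $\kappa,\varepsilon,e_*,\nu_0$ as in Section 2.3. For all $x_0$ in a dense $G_\delta$ set, there is no $T>0$ and no sequence $\mu\to0$ along which the curves $x^\mu$ generated by (2.1) converge uniformly on $[0,T]$.*

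*Proof.* Combine Proposition 2.1 with Theorem 5.1 for $\gamma(t)=(1+\kappa e_*)/t$. □

**Remark 5.3.** Genericity refers here to the starting point, with zero initial velocity, as is natural for Nesterov's equation. We do not know whether non-existence can be generic in the space of pairs (position, velocity).

### 5.2. Sharpness of the regularity condition

The following Osgood-type argument is classical. We include it because it shows that condition (1.5) is necessary in Theorem 5.1.

**Proposition 5.4.** *Let $\omega$ be a modulus for which (1.5) fails. Suppose that $\Theta$ is convex and differentiable, with $\|\nabla\Theta(x)-\nabla\Theta(x')\|\le C\omega(\|x-x'\|)$ whenever $\|x-x'\|\le1$. Then (1.1) has exactly one solution on $[0,T]$, for every $x_0$, every $T>0$ and every $\gamma$ satisfying (1.3).*

*Proof.* By subdividing segments, we see that $\nabla\Theta$ has a global modulus $\Omega(r)=C(\omega(r)+r)$. By (1.6), $\Omega\le C\omega$ on $[0,1]$, so (1.5) also fails for $\Omega$.

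Define $x_n(t)=x_0$ for $t\le0$, and for $t>0$ by (1.4) with $\xi(\tau)=\nabla\Theta(x_n(\tau-1/n))$. The gradient has linear growth, so these curves are equi-Lipschitz on $[0,T]$ by Gronwall's inequality. Given $\epsilon>0$, the function $d=\|x_n-x_l\|$ therefore satisfies, for large $n$ and $l$,

$$d(t)\le R(t):=\epsilon+\int_0^t(t-\tau)\,\Omega(d(\tau))\,d\tau.$$

We have $\dot R\ge0$, $\dot R(0)=0$ and $\ddot R\le\Omega(R)$. Hence $\dot R^2\le2R\,\Omega(R)$, and

$$\int_\epsilon^{R(T)}\frac{dr}{\sqrt{r\Omega(r)}}\le\sqrt2\,T.$$

This forces $R(T)\to0$ as $\epsilon\to0$. So $(x_n)$ converges uniformly, and its limit satisfies (1.4). The same estimate, applied to two solutions, proves uniqueness. □

### 5.3. Existence from a dense set of starting points

The next result shows that the generic set in Theorem 5.1 can never contain a ball. It requires neither differentiability nor compactness.

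**Theorem 5.5.** *Let $H$ be any real Hilbert space, and let (1.2)-(1.3) hold. There is a dense set of points $x_0\in H$ such that, for some $T=T(x_0)>0$, problem (1.1) has exactly one solution on $[0,T]$.*

*Proof.* In steps **(c1)**-**(c3)**, we assume that $\Theta$ is globally $M$-Lipschitz and we fix $T>0$. Step **(c4)** removes this assumption.

**(c1) Almost minimizers of the action.** Let $\mathcal V$ be the space of locally absolutely continuous curves $x:(0,T]\to H$ with $\mathcal E(x):=\int_0^T\Gamma\|\dot x\|^2<\infty$. Since $\Gamma$ is nondecreasing, we have $\Gamma(t)\|x(t)-x(T)\|^2\le T\mathcal E(x)$. Hence

$$\mathcal A(x)=\frac12\mathcal E(x)-\int_0^T\Gamma\,\Theta(x),\qquad S(b)=\inf\{\mathcal A(x):x\in\mathcal V,\ x(T)=b\}$$

are finite. Translating curves shows that $S$ is Lipschitz.

We use the proximal density theorem [7, Chapter 1, Theorem 3.1]: a proper lower semicontinuous function on a Hilbert space has a proximal subgradient at a dense set of points of its domain. Thus, for $b$ in a dense set, there are $q\in H$ and $K>0$ such that

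$$S(b+h)\ge S(b)+\langle q,h\rangle-\tfrac K2\|h\|^2 \tag{5.1}$$

for small $h\in H$. Since $S$ is Lipschitz, (5.1) holds for all $h$ after increasing $K$.

Fix such a $b$. Take $x_n\in\mathcal V$ with $x_n(T)=b$ and $\mathcal A(x_n)\le S(b)+1/n$. Let $\xi_n(t)$ be the element of least norm of $\partial\Theta(x_n(t))$. It is bounded by $M$, and it is measurable as a pointwise limit of Yosida approximations. For $\varphi\in\mathcal V$, put

$$\begin{aligned}
\|\varphi\|_*^2&=\mathcal E(\varphi)+K\|\varphi(T)\|^2,\\
\mathcal B_n(\varphi)&=\int_0^T\Gamma\big(\Theta(x_n+\varphi)-\Theta(x_n)-\langle\xi_n,\varphi\rangle\big),\\
\mathcal L_n(\varphi)&=\int_0^T\Gamma\big(\langle\dot x_n,\dot\varphi\rangle-\langle\xi_n,\varphi\rangle\big)-\langle q,\varphi(T)\rangle.
\end{aligned}$$

By convexity, the integrand of $\mathcal B_n$ is nonnegative. Expanding $\mathcal A(x_n+\varphi)$ and using (5.1), we obtain

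$$0\le\mathcal B_n(\varphi)\le\tfrac12\|\varphi\|_*^2+\mathcal L_n(\varphi)+1/n.$$

Applying this to all real multiples of $\varphi$ gives $|\mathcal L_n(\varphi)|\le\sqrt{2/n}\,\|\varphi\|_*$. Consequently,

$$\mathcal B_n(\varphi)\le\tfrac12\big(\|\varphi\|_*+\sqrt{2/n}\big)^2. \tag{5.2}$$

Let $Q_n(t)=\int_0^t\Gamma\xi_n$, so that $\|Q_n(t)\|\le Mt\Gamma(t)$. An integration by parts, with vanishing boundary term at $0$, yields

$$\mathcal L_n(\varphi)=\int_0^T\Gamma\langle\dot x_n+Q_n/\Gamma,\dot\varphi\rangle-\langle Q_n(T)+q,\varphi(T)\rangle.$$

Since $\dot\varphi$ and $\varphi(T)$ can be chosen independently, the bound on $\mathcal L_n$ implies

$$\int_0^T\Gamma\|\dot x_n+Q_n/\Gamma\|^2\to0,\qquad Q_n(T)\to-q. \tag{5.3}$$

**(c2) Strong convergence.** Put $d=x_l-x_n$. For any $h\in H$, two subgradient inequalities give

$$\Theta(x_n+d+h)-\Theta(x_n)-\langle\xi_n,d+h\rangle\ge\langle\xi_l-\xi_n,h\rangle. \tag{5.4}$$

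Let $e(t)=\int_t^T\Gamma\|\dot d\|^2$ and $\Delta(t)=\int_t^T\Gamma(\xi_l-\xi_n)$. Apply (5.2) to $\varphi(\tau)=d(\max\{\tau,t\})+h$. We use (5.4) on $[t,T]$ and the nonnegativity of the integrand elsewhere. Since $d(T)=0$, we get

$$\langle\Delta(t),h\rangle\le e(t)+K\|h\|^2+2/n.$$

The choice $h=\Delta(t)/(2K)$ gives $\|\Delta(t)\|^2\le4K(e(t)+2/n)$.

Fix $t_1\in(0,T)$. By (5.3), $\dot d-\Delta/\Gamma\to0$ in $L^2(t_1,T;H)$ as $n,l\to\infty$. Hence

$$e(t)\le C\int_t^Te(\tau)\,d\tau+o(1)\qquad\text{uniformly for }t\in[t_1,T].$$

Gronwall's inequality gives $e(t_1)\to0$. Thus $(x_n)$ converges to a curve $x$ in $H^1(t_1,T;H)$ for every $t_1>0$.

Along a subsequence, $\xi_n\rightharpoonup\xi$ in $L^2(0,T;H)$, with $\|\xi\|\le M$. The graph of the maximal monotone operator induced by $\partial\Theta$ on $L^2(t_1,T;H)$ is sequentially strong-weak closed [6]. So $\xi\in\partial\Theta(x)$ almost everywhere, and (5.3) gives (1.4). In particular $\|\dot x(t)\|\le Mt$. Therefore $x$ extends to a solution on $[0,T]$, whose starting point $x_0$ satisfies

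$$\|x_0-b\|\le MT^2/2. \tag{5.5}$$

**(c3) Uniqueness.** Passing to the limit in (5.2), we obtain, for every bounded $\varphi\in\mathcal V$ with $\varphi(T)=0$,

$$\int_0^T\Gamma\big(\Theta(x+\varphi)-\Theta(x)-\langle\xi,\varphi\rangle\big)\le\tfrac12\mathcal E(\varphi). \tag{5.6}$$

Let $\tilde x$ be another solution from $x_0$, with subgradient $\tilde\xi$. Now put

$$d=\tilde x-x,\qquad e(t)=\int_0^t\Gamma\|\dot d\|^2,\qquad R(t)=\int_t^T\Gamma^{-1}.$$

For $t\in(0,T)$ and $k\in H$, let $\varphi=d-d(t)+k$ on $[0,t]$ and $\varphi=kR(\cdot)/R(t)$ on $[t,T]$. By (1.4), $\int_0^t\Gamma(\tilde\xi-\xi)=-\Gamma(t)\dot d(t)$. The analogue of (5.4) on $[0,t]$, combined with (5.6), gives

$$-\Gamma(t)\langle\dot d(t),k-d(t)\rangle\le\frac{e(t)}2+\frac{\|k\|^2}{2R(t)}.$$

With $k=-R(t)\Gamma(t)\dot d(t)$, this becomes

$$\frac d{dt}\big(\|d\|^2+Re\big)=2\langle d,\dot d\rangle+R\Gamma\|\dot d\|^2-\frac e\Gamma\le0.$$

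As $t\to0$, we have $d(t)\to0$ and $R(t)e(t)\le T\int_0^t\|\dot d\|^2\to0$. Hence $d\equiv0$.

**(c4) Localization.** Let $\Theta$ satisfy (1.2) only. Every nonempty open set contains an open ball $B(\bar x,\varrho)$ on which $\Theta$ is $M$-Lipschitz for some $M$. The function

$$\tilde\Theta(x)=\inf_{y\in H}\{\Theta(y)+M\|x-y\|\}$$

is convex and globally $M$-Lipschitz, and it equals $\Theta$ on this ball.

Choose $T$ with $MT^2<\varrho/2$, and apply the previous steps to $\tilde\Theta$ with $\|b-\bar x\|<\varrho/2$. By (5.5), the resulting starting point satisfies $\|x_0-\bar x\|+MT^2/2<\varrho$. For either potential, a solution from $x_0$ obeys $\|\dot x(t)\|\le Mt$ while it remains in the ball, so it stays there on $[0,T]$. The two problems therefore have the same solutions from $x_0$, which completes the proof. □
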